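\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sub}{\mathsf{SubOpt}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Qs}{Q^\star}
\newcommand{\eps}{\epsilon}

\title{The Sample Complexity of Reinforcement Learning with Human Feedback from Action-Based Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

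\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax sample complexity of offline Reinforcement Learning with Human Feedback (RLHF) when the labeler compares two actions by their optimal $Q$-values. We assume that $\Qs$ lies in a known class $\F$ and that the data cover a single policy. Covering the optimal policy is not enough, even with known transitions. Covering the Boltzmann policy of $\Qs$ is enough, and the cost then depends on two resources: knowledge of the transitions, and a constant lower bound on the probability of sampling each action. With both, an $\eps$-optimal policy for horizon $H$ takes about $H\log|\F|/\eps^2$ comparisons per step. Each missing resource multiplies this number by $H/\eps$, so the optimal rates are $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$. With polynomially many unlabeled rollouts in place of known transitions, the optimal rate is $n^{-1/3}$, with or without the lower bound on action probabilities. It is attained by a tournament that deploys only logarithmically many policies and assumes nothing about the dynamics. For linear $\Qs$ we give a lower confidence bound algorithm for action-based RLHF and Inverse Reinforcement Learning (IRL), answering a question of Zhu, Jordan and Jiao.
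\end{abstract}

\section{Introduction}

RLHF is a standard way to train a system toward goals that people can recognize but cannot write down as a reward \citep{christiano,ouyang}. On long tasks it is natural to collect the feedback one step at a time. Step-level labels are used to train verifiers for reasoning \citep{lightman}, and there is evidence that human preferences track optimal advantages more closely than accumulated rewards \citep{knox,hejna}. A pipeline built on such labels has three stages:

(a) An existing policy proposes two actions at each of many logged states.

(b) A labeler picks the more promising action, and a model is fitted to these choices.

(c) A new policy is extracted, possibly after running candidate policies without further labels.

\citet{zhu} formalized stage (b) as \emph{action-based comparison}. In a Markov decision process (MDP) with optimal $Q$-function $\Qs$, the labeler follows the Bradley--Terry--Luce model
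\begin{equation}\label{eq:btl}
\PP(a\text{ is preferred to }a'\mid s)=\mathsf{sigmoid}\big(\Qs(s,a)-\Qs(s,a')\big).
\end{equation}
For comparisons of whole trajectories, with known transitions, they proved that pessimism attains the rate $n^{-1/2}$ under coverage of a single policy. For action-based comparisons they identified an obstacle. Pessimism calls for a lower confidence bound on the value of every policy, whereas the labels carry information only about $\Qs$. They left policy learning under partial coverage open, both for this model and for its IRL counterpart (their Sections 5.2 and 6.2).

The difficulty can be read off the performance difference identity. With $\gap(s,a)=\max_{a'}\Qs(s,a')-\Qs(s,a)$, the sub-optimality of a policy is
\begin{equation}\label{eq:pdl}
\Sub(\pi)=\E^\pi\sum_{h=1}^H\gap(s_h,a_h).
\end{equation}
The expectation is over the trajectories of the \emph{learned} policy. A small estimation error can flip a near tie and send this policy to states that the data never reach. The labeler regards the flip as harmless because she imagines optimal play afterwards, which the learner cannot supply. In this paper we find the exact statistical price of this effect.

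\subsection{Main Results}

\paragraph{Minimax Rates.}
Let $\Qs$ belong to a class $\F$ with $\log|\F|\le d$. Suppose that the sampling policy proposes every action with probability at least $1/\kappa$, where $\kappa=\infty$ is allowed. We assume that one policy is covered with concentrability coefficient $C$. It is either the optimal policy, in an MDP whose action gaps are at least $\tau$, or the Boltzmann policy $\pi(a|s)\propto\exp(\Qs(s,a)/\tau)$, in an arbitrary MDP.

We consider three learners. The first knows the transitions. The second may run polynomially many rollouts, which carry no rewards or labels. The third has only the offline data.

\begin{theorem}[Informal]\label{thm:informal}
Up to logarithmic factors, the numbers of comparisons per step that the three learners need for an $\eps$-optimal policy are
\begin{align*}
N_{\mathsf{known}}&\asymp\frac{Cd}{\eps}\cdot\min\Big\{\frac{\kappa H}{\eps},\ \frac{\kappa}{\tau},\ \frac{\sqrt{\kappa H}}{\tau},\ \frac1{\tau^2}\Big\},\\
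N_{\mathsf{rollout}}&\asymp\frac{Cd}{\eps\tau^2},\\
N_{\mathsf{offline}}&\asymp\frac{Cd}{\eps\tau^2}\cdot\min\Big\{\kappa,\ \frac{CH}{\eps}\Big\}.
\end{align*}
\end{theorem}

The upper bounds use no Bellman completeness, no class of density ratios and no class of transition models. The Boltzmann policy is itself $\eps$-optimal when $\tau$ is about $\eps/H$. At that temperature the theorem takes the following form, with no assumption on the gaps.

\begin{center}
\begin{tabular}{lcc}
\toprule
&$\kappa=O(1)$&$\kappa=\infty$\\
\midrule
Known transitions&$CdH/\eps^2$&$CdH^2/\eps^3$\\
Unlabeled rollouts&$CdH^2/\eps^3$&$CdH^2/\eps^3$\\
Offline data alone&$CdH^2/\eps^3$&$C^2dH^3/\eps^4$\\
\bottomrule
\end{tabular}
\end{center}

Letting the gap $\tau$ tend to zero shows that coverage of the optimal policy, by itself, gives a finite sample complexity only in the upper left cell.

\paragraph{Other Coverage Assumptions.}
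One may hope to recover the rate $n^{-1/2}$ offline by asking the data to cover some better chosen policy. This is impossible for every policy that is decoded from the $\Qs$-values.

\begin{theorem}[Informal]
Fix any rule that selects actions from the $\Qs$-values seen so far. If the data are only promised to cover the resulting policy, an offline learner needs $\widetilde\Omega(dH^2/\eps^3)$ comparisons per step, even with two uniformly sampled actions.
\end{theorem}

\paragraph{Linear Models and IRL.}
When $\Qs$ is linear in $d$ features, the Boltzmann policy of a lower confidence bound on $\Qs$ is $\eps$-optimal after $\widetilde O(Cd^2H^2/\eps^3)$ comparisons per step. It needs neither transitions nor a bound on $\kappa$, and the power of $\eps$ is optimal. All our upper bounds extend to action-based IRL, and so does the left column of the table when the number of actions is bounded.

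\subsection{Related Work}

\paragraph{Learning from Action-Based Feedback.}
The closest result in the model \eqref{eq:btl} is due to \citet{zhan}. They analyze the greedy policy of the maximum likelihood estimator (MLE) under a margin condition, assuming coverage of comparisons between the optimal action and a uniformly random one. With a gap, the term proportional to $\kappa$ in our upper bound on $N_{\mathsf{offline}}$ is in essence their guarantee. \citet{li} obtain the rate $n^{-1/2}$ in a different model, where the human chooses according to her own $Q$-function, the MDP is linear, and one action has a known value. \citet{sekhari} allow new comparisons at the states that the learner visits. \citet{jia25} and \citet{ren} study when supervision of whole trajectories can replace step-level rewards. We know of no earlier matching upper and lower bounds for \eqref{eq:btl} under partial coverage.

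\paragraph{Offline RL with a Realizable $\Qs$.}
Pessimism is the usual route to single-policy guarantees \citep{jin,rashidinejad}. With numerical rewards, realizability and coverage do not suffice \citep{foster22,jia24}. Positive results add further function classes together with a gap \citep{chen}, regularization \citep{uehara}, or additional covering data \citep{mao}. \citet{liu26} isolate the problem of acting on a confidence set for $\Qs$. For reward data and unknown transitions, they prove a lower bound of order $1/(\eps\tau^2)$ in which a near tie leads to a state whose best action is unobserved. All our lower bounds build on this mechanism. They also assess each candidate under its own policy, as our first algorithm does. What is new here is the tight dependence on $C$, $d$, $H$, $\kappa$ and the access to the dynamics, including the $n^{-1/4}$ regime and the algorithm for unlabeled rollouts.

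\paragraph{Techniques.}
Lemma~\ref{lem:transfer} is a stopped form of the Hellinger chain rule \citep{jayram}, used in the spirit of \citet{foster24}. The fact that pessimism gives quadratic errors for Gibbs policies appears in the analysis of regularized bandits by \citet{zhao}. Pairwise tournaments of value functions were used by \citet{xie}, and restriction to well-supported actions by \citet{liu20}. We hide latent states by random naming as in \citet{foster22}, and we decorrelate logged trajectories by repeated resampling as in \citet{jia24}.

\section{Preliminaries}

\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and use $c$ for positive universal constants. For policies $\pi,\pi'$ and a state $s$, the squared Hellinger distance is $\Hel_s(\pi,\pi')=\sum_a(\sqrt{\pi(a|s)}-\sqrt{\pi'(a|s)})^2$. It is at most $2$, at most the KL divergence, and at least the squared total variation distance.

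\subsection{Markov decision processes}

An MDP has $H$ disjoint finite layers of states, of arbitrary size, and at most $A$ actions at each state, where $A\ge3$. We count the initial distribution as part of the transitions. Rewards are nonnegative and $\Qs\le1$, so $\Sub(\pi)\in[0,1]$. The learner may output a randomized, history-dependent policy.

\begin{assumption}\label{ass:real}
The learner knows a class $\F$ of $[0,1]$-valued functions with $\Qs\in\F$ and $\log|\F|\le d$.
\end{assumption}

\subsection{Sampling Procedure and Comparison Model}

For each layer $h$ there are $n$ independent samples. In each one, a state $s$ is drawn from $\mu_h$, two actions are drawn independently from $\mu(\cdot|s)$, and a label is drawn from \eqref{eq:btl}. The learner knows the \emph{propensities} $\mu(a|s)$, as it does when the proposals come from an existing model. It does not know $\mu_h$ and never observes rewards. We assume $\mu(a|s)\ge1/\kappa$ for some $\kappa\in[3,\infty]$.

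\begin{assumption}\label{ass:cov}
Fix $\tau>0$ and one of two cases.
\begin{itemize}
\item[(G)] \emph{Gap.} At every state, one action maximizes $\Qs$ and exceeds all others by at least $\tau$. We discard the members of $\F$ that lack this property, let $\pi_f$ be the greedy policy of $f$, and set $\eps_0=0$.
\item[(B)] \emph{Boltzmann.} We let $\pi_f(a|s)\propto\exp(f(s,a)/\tau)$ and set $\eps_0=H\tau\log A$.
\end{itemize}
The policy $\pi^\circ=\pi_{\Qs}$ satisfies $\PP^{\pi^\circ}(s_h=s,a_h=a)\le C\mu_h(s)\mu(a|s)$ for all $h,s,a$.
\end{assumption}

A Boltzmann distribution maximizes $\langle p,f(s,\cdot)\rangle+\tau\,\mathsf{Ent}(p)$, where $\mathsf{Ent}$ is the entropy. Hence, in both cases,
\begin{equation}\label{eq:bias}
\max_af(s,a)-\E_{a\sim\pi_f}f(s,a)\le\eps_0/H,\qquad\text{and so}\qquad\Sub(\pi^\circ)\le\eps_0.
\end{equation}

Comparisons identify $f$ only up to a function of the state. We therefore define
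\[
\bar f(s,a)=f(s,a)-\E_{a'\sim\mu(\cdot|s)}f(s,a'),\qquad
\Var_s(f)=\E_{a\sim\mu(\cdot|s)}\bar f(s,a)^2,\qquad
\|f\|_\mu^2=\sum_{h=1}^H\E_{s\sim\mu_h}\Var_s(f).
\]
Let $\ell_{\mathcal D}$ be the total negative log likelihood and let $\hat f_{\mathsf{MLE}}$ minimize it over $\F$. Set
\[
\V=\big\{f\in\F:\ell_{\mathcal D}(f)\le\ell_{\mathcal D}(\hat f_{\mathsf{MLE}})+d+\log(2/\delta)\big\},\qquad
\beta^2=\frac{54\,(d+\log(2/\delta))}{n}.
\]
The following estimate is standard. We prove it in Appendix~\ref{pf:mle}.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $\Qs\in\V$ and $\|f-\Qs\|_\mu\le\beta$ for all $f\in\V$.
\end{lemma}

For each kind of access to the dynamics, the sample complexity $N$ is the least $n$ at which some learner has $\E\,\Sub(\hat\pi)\le\eps$ on every instance satisfying our assumptions. We state upper bounds with high probability. When $\eps\ge16\eps_0$ and $d\ge\log(1/\eps)$, taking $\delta=\eps/12$ turns them into the upper bounds of Theorem~\ref{thm:informal}.

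For the lower bounds, let $Z=CHd/(\eps\tau)$ and $\iota=20\log Z$, and define
\[
\Delta=\tau\ \text{ in case (G)},\qquad\Delta=\iota\tau\ \text{ in case (B)}.
\]
In Theorems~\ref{thm:known-low}, \ref{thm:roll-low} and \ref{thm:off-low} we assume $H,d\ge2$, $C\ge512$, $\eps\le1/512$ and $\Delta\le1/2$.

\subsection{Organization}
Sections~\ref{sec:known}, \ref{sec:roll} and \ref{sec:off} give an algorithm and a matching lower bound for each of the three learners. Section~\ref{sec:linear} treats linear models and Section~\ref{sec:irl} treats IRL. Appendix~\ref{app:tools} collects the tools that the proofs share, and Appendix~\ref{app:proofs} contains the proofs.

\section{Learning with Known Transitions}\label{sec:known}

\subsection{Algorithm: The Least Disputed Candidate}

We do not bound the value of any policy. We look instead for a candidate that the rest of the confidence set agrees with along the candidate's own trajectories. Define
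\[
U(f)=\max_{g\in\V}\ \E^{\pi_f}\sum_{h=1}^H\Big[(\bar f-\bar g)^2(s_h,a_h)+\Var_{s_h}(f-g)\Big],
\]
let $\hat f$ minimize $U$ over $\V$, and output $\hat\pi=\pi_{\hat f}$. This rule uses neither $C$ nor $\kappa$.

\begin{theorem}\label{thm:known-up}
With probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le8\eps_0+384\min\Big\{\sqrt{\kappa HC\beta^2},\ \frac{\kappa\,C\beta^2}{\tau},\ \frac{\sqrt{\kappa H}\,C\beta^2}{\tau},\ \frac{C\beta^2}{\tau^2}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:known-up}.

\begin{remark}[\textbf{A product of two errors}]
The last term bounds the probability that $\hat\pi$ departs from $\pi^\circ$. The first bounds the root mean square error of the estimated gaps, summed along a trajectory of $\hat\pi$. A loss requires both a departure and an estimation error, and the Cauchy--Schwarz inequality then gives the third term.
\end{remark}

\subsection{Lower Bound}

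All four regimes are real.

\begin{theorem}\label{thm:known-low}
Even when all transitions after the initial state are deterministic,
\[
N_{\mathsf{known}}\ge c\cdot\frac{Cd}{\eps}\min\Big\{\frac{\kappa H}{\eps},\ \frac\kappa\Delta,\ \frac{\sqrt{\kappa H}}{\Delta},\ \frac1{\Delta^2}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:known-low}. In case (G), with $d\ge\log(1/\eps)$, the two theorems match up to a universal constant.

\begin{remark}[\textbf{Failure of the classical assumption}]
Take case (G) with $\kappa=\infty$ and $H=2$, and let $\tau\to0$. The transitions are known and the unique optimal policy is covered, yet the lower bound tends to infinity. Thus no algorithm can carry the trajectory-based guarantee of \citet{zhu} over to action-based comparisons under this coverage condition alone.
\end{remark}

\section{Learning from Unlabeled Rollouts}\label{sec:roll}

The learner may now run $R$ episodes with adaptively chosen policies and observe their states and actions. This models stage (c) of the pipeline.

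\subsection{Algorithm: A Tournament with Random Pivots}

Estimating $U$ directly would require deploying every policy in $\V$. We avoid this by using the rollouts of one candidate $g$ to test every other candidate $f$, for as long as the two policies overlap. Let $T_{f,g}$ be the first step $h$ at which
\[
\prod_{i\le h}\frac{\pi_f(a_i|s_i)}{\pi_g(a_i|s_i)}\notin[1/4,4],
\]
with $T_{f,g}=\infty$ if there is no such step. Sums over $h$ always stop at $H$. Define
\begin{gather*}
b_{f,f'}(s)=\min\Big\{2,\ \frac4{\tau^2}\E_{a\sim\pi_f(\cdot|s)}(\bar f-\bar f')^2(s,a)\Big\},\\
B_g(f,f')=\E^{\pi_g}\sum_{h\le T_{f,g}}b_{f,f'}(s_h),\qquad
D_g(f)=\E^{\pi_g}\sum_{h\le T_{f,g}}\Hel_{s_h}(\pi_f,\pi_g).
\end{gather*}
A large value of $B_g(f,f')$ shows that $\pi_f$ takes actions on which the confidence set is undecided. Since $\pi^\circ$ is covered, this refutes $f$.

\begin{algorithm}[ht]
\caption{Rollout tournament}\label{alg:tour}
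\begin{algorithmic}
\STATE \textbf{Input:} confidence set $\V$, tolerance $\eta\in(0,1]$. Set $\mathcal G=\V$.
\FOR{$\lceil\log_2(|\F|/\delta)\rceil$ rounds}
\STATE Draw $g$ uniformly from $\mathcal G$.
\STATE From fresh rollouts of $\pi_g$, estimate $B_g(f,f')$ and $D_g(f)$ to within $\eta$ for all $f,f'\in\V$.
\STATE Delete from $\mathcal G$ every $f$ with $\max_{f'\in\V}\widehat B_g(f,f')>5\eta$.
\STATE If some remaining $f$ has $\widehat D_g(f)\le31\eta$, \textbf{return} $\hat\pi=\pi_g$.
\ENDFOR
\STATE \textbf{Return} an arbitrary policy.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:roll-up}
Let $\eta\ge4C\beta^2/\tau^2$. Algorithm~\ref{alg:tour} uses $O\big(H^2(d+\log(2/\delta))^2/\eta^2\big)$ rollouts, and with probability at least $1-3\delta$,
\[
\Sub(\hat\pi)\le8\eps_0+1856\,\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:roll-up}. Choosing $\eta$ proportional to $\eps$ gives $N_{\mathsf{rollout}}=O(Cd/(\eps\tau^2))$ with $R=O(H^2d^2/\eps^2)$.

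\begin{remark}[\textbf{Why few deployments suffice}]
If two candidates are far apart, the rollouts of at least one of them refute the other. A random pivot therefore halves the set in expectation, unless a candidate close to the pivot survives. In that case the survivor certifies that the pivot is close to $\pi^\circ$, even if the pivot has itself been refuted. The argument involves no rank or dimension of the dynamics.
\end{remark}

\subsection{Lower Bound}

For $\kappa=\infty$, rollouts are as good as known transitions. For bounded $\kappa$ they are not, unless their number is superpolynomial.

\begin{theorem}\label{thm:roll-low}
Let $t=\lceil\log_2(8R+8)\rceil$. If $\min\{H,d\}\ge t+1$ and $t\Delta\le1/2$, then, even with at most two uniformly sampled actions per state,
\[
N_{\mathsf{rollout}}\ge c\cdot\frac{Cd}{\eps\Delta^2t^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:roll-low}.

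\section{Learning from Offline Data Alone}\label{sec:off}

\subsection{Algorithm: Capped MLE}

Without access to the dynamics, the learner decides separately at each state whether to trust a rarely sampled action. Let $K=\max\{1,\min\{\kappa,\tau\sqrt H/\beta\}\}$. In case (G), let $\hat\pi$ maximize $\hat f_{\mathsf{MLE}}(s,\cdot)$ over the actions with $\mu(a|s)\ge1/K$, acting arbitrarily if there are none. In case (B), let
\[
\hat\pi(\cdot|s)=\arg\max\big\{\langle p,\hat f_{\mathsf{MLE}}(s,\cdot)\rangle+\tau\,\mathsf{Ent}(p)\ :\ p\text{ is a distribution with }p\le K\mu(\cdot|s)\big\}.
\]

\begin{theorem}\label{thm:off-up}
With probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le8\eps_0+384\min\Big\{\frac{\kappa C\beta^2}{\tau^2},\ \frac{C\sqrt H\beta}{\tau}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:off-up}.

\subsection{Lower Bounds}

The second term gives a sample complexity that is quadratic in $C$. This cannot be improved.

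\begin{theorem}\label{thm:off-low}
If $d\ge2\log(CH/\eps)$, then
\[
N_{\mathsf{offline}}\ge\frac{c}{\log(CH/\eps)}\cdot\frac{Cd}{\eps\Delta^2}\min\Big\{\kappa,\ \frac{CH}\eps\Big\}.
\]
Suppose also that $H\ge5\iota$ and $H\Delta\le1/2$. Then the bound, divided by $\iota$, holds even if $\mu_h$ is the law of $s_h$ under the sampling policy and each comparison comes with the whole trajectory on which its state was logged. Here different comparisons use independent trajectories.
\end{theorem}

The proof is in Appendix~\ref{pf:off-low}.

\begin{remark}[\textbf{The source of the fourth power}]
Consider $K$ states at which an action of propensity $1/K$ appears to be the best. At one of them the appearance is false. There $\pi^\circ$ takes a common action, so coverage allows it to visit that state $K$ times as often as each of the others. Trusting the rare action everywhere is then as costly as trusting it nowhere. Rollouts would reveal the frequently visited state, but the comparisons reveal it only through the rare action.
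\end{remark}

We next show that the Boltzmann policy is the right policy to cover when $\kappa$ is bounded. A \emph{decoding rule} maps each sequence $\Qs(s_1,\cdot),a_1,\dots,a_{h-1},\Qs(s_h,\cdot)$ to a distribution over $a_h$. It may depend on $\eps$, $H$, $d$ and $n$. Examples include greedy and $\eps$-greedy selection, top-$p$ sampling, and softmax with an adaptive temperature.

\begin{theorem}\label{thm:rule}
Let $t=\lceil10\log(Hd/\eps)\rceil$, and suppose that $\min\{H,d\}\ge2t$ and $\eps t\le1/32$. Fix a decoding rule, an offline learner and $n\le c\,dH^2/(\eps^3t^4)$. There is an instance satisfying Assumption~\ref{ass:real}, with at most two uniformly sampled actions per state, on which the policy of the rule is covered with $C=8$ and $\E\,\Sub(\hat\pi)>\eps$.
\end{theorem}

The proof is in Appendix~\ref{pf:rule}.

\section{Extension to Linear Models}\label{sec:linear}

Let $\Qs(s,a)=\langle\theta^\star,\phi(s,a)\rangle$ with $\phi(s,a)\in\mathbb R^d$, and suppose that $\|\hat\theta-\theta^\star\|_\Sigma\le\gamma$ for a positive definite $\Sigma$. Choose any reference vectors $v(s)$, put $\psi(s,a)=\phi(s,a)-v(s)$, and define
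\[
\hat\pi_{\mathsf{LCB}}(a|s)\propto\exp\Big(\frac{\langle\hat\theta,\psi(s,a)\rangle-\gamma\|\psi(s,a)\|_{\Sigma^{-1}}}{\tau}\Big).
\]

\begin{theorem}\label{thm:linear}
For every $\tau>0$, with $\pi^\circ$ the Boltzmann policy of $\Qs$,
\[
\Sub(\hat\pi_{\mathsf{LCB}})\le8H\tau\log A+\frac{128\gamma^2}{\tau^2}\,\E^{\pi^\circ}\sum_{h=1}^H\|\psi(s_h,a_h)\|_{\Sigma^{-1}}^2.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:linear}. A confidence bound on $\Qs$ alone therefore yields a single-policy guarantee, provided that it is passed through a softmax.

\begin{remark}[\textbf{The resulting rate}]\label{rem:linear}
Let $\|\phi\|_2$ and $\|\theta^\star\|_2$ be bounded by constants, and let $\Sigma_{\mathcal D}$ be the empirical second moment of the $nH$ compared feature differences. By Lemma 5.3 of \citet{zhu}, with probability $1-\delta$ the MLE satisfies our hypothesis for $\Sigma=\Sigma_{\mathcal D}+\lambda I$ and $\gamma^2=O((d+\log(1/\delta))/(nH)+\lambda)$. Take $\lambda=4\max\|\phi\|_2^2/(nH)$ and $v(s)=\E_{a\sim\mu(\cdot|s)}\phi(s,a)$. In case (B), the expectation in Theorem~\ref{thm:linear} then has mean at most $CdH$ over the data (Appendix~\ref{pf:linear}). So at $\tau=\eps/(16H\log A)$, it suffices that $n=\widetilde O(Cd^2H^2/\eps^3)$.

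For $d=2$, the instance of Theorem~\ref{thm:known-low} has four candidate functions, which are linear in four bounded features. Hence, for $\kappa=\infty$, the factor $CH^2/\eps^3$ is necessary up to logarithms, even with known transitions.
\end{remark}

\section{Connection with Inverse Reinforcement Learning}\label{sec:irl}

In action-based IRL, each sample consists of a state $s\sim\mu_h$ and one action, drawn with probability proportional to $\exp(\Qs(s,a))$. We take $\mu(\cdot|s)$ to be uniform in all our definitions.

\begin{theorem}\label{thm:irl}
In action-based IRL, Theorems~\ref{thm:known-up}, \ref{thm:roll-up} and \ref{thm:off-up} hold with $\kappa=A$. Theorems~\ref{thm:known-low}, \ref{thm:roll-low} and \ref{thm:rule}, and the first part of Theorem~\ref{thm:off-low}, hold with $\kappa=3$ and different universal constants.
\end{theorem}

The proof is in Appendix~\ref{pf:irl}. Theorem~\ref{thm:linear} needs only a confidence ellipsoid, so it applies to IRL without change.

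\section{Conclusion}

We have characterized the sample complexity of learning from action-based comparisons under single-policy coverage. The covered policy must be stable under small errors in $\Qs$, unless the transitions are known and all actions are sampled. The price of this stability is set by what the learner can find out about the states that its own policy will visit. Several questions remain.
\begin{enumerate}
\item The algorithms of Sections~\ref{sec:known} and \ref{sec:roll} enumerate the confidence set. Can their rates be attained with a regression oracle?
\item We normalized $\Qs$ to $[0,1]$. What is the sharp dependence on a larger range, where the comparisons saturate?
\item Real labelers may imagine a continuation that is competent but not optimal. How do the rates vary with the skill that they assume?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Chen and Jiang(2022)]{chen} J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. \emph{UAI}, 2022.
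\bibitem[Christiano et al.(2017)]{christiano} P. Christiano et al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem[Foster et al.(2022)]{foster22} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Foster et al.(2024)]{foster24} D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Hejna et al.(2024)]{hejna} J. Hejna et al. Contrastive preference learning: Learning from human feedback without RL. \emph{ICLR}, 2024.
\bibitem[Jayram(2009)]{jayram} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.
\bibitem[Jia et al.(2024)]{jia24} Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
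\bibitem[Jia et al.(2025)]{jia25} Z. Jia, A. Rakhlin and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. \emph{ICML}, 2025.
\bibitem[Jin et al.(2021)]{jin} Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem[Knox et al.(2024)]{knox} W. B. Knox et al. Models of human preference for learning reward functions. \emph{TMLR}, 2024.
\bibitem[Li et al.(2023)]{li} Z. Li, Z. Yang and M. Wang. Reinforcement learning with human feedback: Learning dynamic choices via pessimism. arXiv:2305.18438, 2023.
\bibitem[Lightman et al.(2024)]{lightman} H. Lightman et al. Let's verify step by step. \emph{ICLR}, 2024.
\bibitem[Liu et al.(2020)]{liu20} Y. Liu, A. Swaminathan, A. Agarwal and E. Brunskill. Provably good batch reinforcement learning without great exploration. \emph{NeurIPS}, 2020.
\bibitem[Liu et al.(2026)]{liu26} H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
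\bibitem[Mao(2023)]{mao} C. Mao. Offline reinforcement learning with additional covering distributions. arXiv:2305.12679, 2023.
\bibitem[Ouyang et al.(2022)]{ouyang} L. Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem[Rashidinejad et al.(2021)]{rashidinejad} P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem[Ren and Xie(2026)]{ren} X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
\bibitem[Sekhari et al.(2023)]{sekhari} A. Sekhari, K. Sridharan, W. Sun and R. Wu. Contextual bandits and imitation learning with preference-based active queries. \emph{NeurIPS}, 2023.
\bibitem[Uehara et al.(2023)]{uehara} M. Uehara, N. Kallus, J. D. Lee and W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. arXiv:2302.02392, 2023.
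\bibitem[Xie and Jiang(2021)]{xie} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Zhan et al.(2024)]{zhan} W. Zhan, M. Uehara, N. Kallus, J. D. Lee and W. Sun. Provable offline preference-based reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Zhao et al.(2025)]{zhao} Q. Zhao, K. Ji, H. Zhao, T. Zhang and Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. Preprint, 2025.
\bibitem[Zhu et al.(2023)]{zhu} B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. arXiv:2301.11270, 2023.
\end{thebibliography}

\appendix

\section{Common Tools}\label{app:tools}

\subsection{Comparing Two Policies}

For Markov policies $\pi,\pi'$, let $T$ be the first $h$ at which $\prod_{i\le h}\pi'(a_i|s_i)/\pi(a_i|s_i)\notin[1/4,4]$, or $\infty$ if there is none. This definition is symmetric in the two policies. Transition probabilities cancel in the likelihood ratio of a history, so
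\begin{equation}\label{eq:com}
\E^\pi[Y;\,h\le T]\le4\,\E^{\pi'}[Y;\,h\le T]
\end{equation}
for every $Y\ge0$ determined by $s_1,a_1,\dots,s_h$. The same holds on $\{T=\infty\}$ for every $Y\ge0$ determined by the whole trajectory. We write $G=\sum_h\gap(s_h,a_h)$.

\begin{lemma}\label{lem:transfer}
Let $T'$ be any stopping time of the sequence $(s_h,a_h)$. Then
\begin{itemize}
\item[(a)] $\Sub(\pi)\le8\,\Sub(\pi')+2\,\PP^\pi(T<\infty)$;
\item[(b)] $\PP^\pi(T\le\min\{T',H\})\le8\,\E^\pi\sum_{h\le\min\{T,T'\}}\Hel_{s_h}(\pi,\pi')$;
\item[(c)] $\Sub(\pi)\le8\,\Sub(\pi')+64\,\E^{\pi'}\sum_h\Hel_{s_h}(\pi,\pi')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $X=\min\{G,1\}$. If $G>1$, let $h$ be the first step at which the running sum of gaps exceeds $1$. Then $G\le X+\sum_{i\ge h}\gap(s_i,a_i)$. Given the history through $a_h$, the last sum has mean $\max_a\Qs(s_h,a)$ minus the expected remaining reward, which is at most $1$. Hence $\E^\pi G\le\E^\pi X+\PP^\pi(G>1)\le2\E^\pi X$. By \eqref{eq:com}, $\E^\pi X\le4\E^{\pi'}G+\PP^\pi(T<\infty)$.

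(b) Let $\xi_h$ be the square root of the product defining $T$, with $\xi_0=1$. Given the history through $s_h$, the ratio $\xi_h/\xi_{h-1}$ has mean $1-\Hel_{s_h}/2$ and second moment at most $1$. On $\{h\le T\}$ we have $\xi_{h-1}\in[1/2,2]$, so
\[
\E^\pi\big[(1-\xi_h)^2\mid s_1,a_1,\dots,s_h\big]\le(1-\xi_{h-1})^2+2\,\Hel_{s_h}(\pi,\pi').
\]
Sum these increments up to $\min\{T,T',H\}$, and note that $(1-\xi_T)^2\ge1/4$ when $T$ is finite.

(c) Combine (a), (b) with $T'=\infty$, and \eqref{eq:com}.
\end{proof}

\begin{lemma}\label{lem:local}
(a) For Boltzmann policies of any $f,g$ with $f(s,\cdot)\ge g(s,\cdot)$,
\[
\Hel_s(\pi_f,\pi_g)\le\frac1{2\tau^2}\E_{a\sim\pi_f}(f-g)^2(s,a).
\]
(b) In both cases (G) and (B), for all $f,g\in\F$, we have $\Hel_s(\pi_f,\pi_g)\le b_{f,g}(s)+b_{g,f}(s)$.
\end{lemma}

\begin{proof}
(a) Put $u=(f-g)(s,\cdot)/\tau\ge0$ and take expectations under $\pi_f(\cdot|s)$. Then
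\[
\KL(\pi_f\|\pi_g)=\E u+\log\E e^{-u}\le\E[u+e^{-u}-1]\le\E u^2/2.
\]
(b) Since $\Hel_s\le2$, we may ignore the truncation in $b$. Let $e=(\bar f-\bar g)(s,\cdot)$. In case (B), centering does not change the policies. Apply (a) to $\bar f\ge\min\{\bar f,\bar g\}$ and to $\bar g\ge\min\{\bar f,\bar g\}$. The triangle inequality gives $\Hel_s\le(\E_{\pi_f}e^2+\E_{\pi_g}e^2)/\tau^2$. In case (G), if the greedy actions $a_f$ and $a_g$ differ, then $e(a_f)-e(a_g)\ge\tau$. Thus $4(e(a_f)^2+e(a_g)^2)/\tau^2\ge2$.
\end{proof}

\subsection{Building Hard Instances}

In each construction, $\F$ is the set of optimal $Q$-functions of the family. All nonzero gaps are at least $\Delta$. Thus $\pi^\circ$ takes any given suboptimal action with probability at most $\zeta$, where $\zeta=0$ in case (G) and $\zeta=Z^{-20}$ in case (B). A \emph{null} state has a single action.

\paragraph{(T1) Prescribing gaps.}
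Assign nonnegative gaps so that each state has an action of gap zero. Let $c_h$ be the largest gap in layer $h$, and use the rewards $c_h-\gap(s,a)$. By backward induction, $\Qs(s,a)=\sum_{i\ge h}c_i-\gap(s,a)$ for any transitions. The instance is valid if $\sum_hc_h\le1$.

\paragraph{(T2) Changing one coordinate.}
Two Bernoulli laws with logits $x,x'$ have KL divergence at most $(x-x')^2/8$. So two datasets with the same sampling law, labeled according to $f$ and $g$, have KL divergence at most $n\|f-g\|_\mu^2/4$. By Pinsker's inequality, they are within $1/16$ in total variation if
\begin{equation}\label{eq:close}
n\|f-g\|_\mu^2\le1/32.
\end{equation}
Suppose that the instance is indexed by independent uniform coordinates $\theta_1,\dots,\theta_m$, and that \eqref{eq:close} holds whenever one coordinate is changed. Let $Y(\pi,\theta_x)\in[0,y_1]$ have average at least $y_0$ over $\theta_x$, for every $\pi$. Replacing the data by those for a fixed value of $\theta_x$ gives $\E\,Y(\hat\pi,\theta_x)\ge y_0-y_1/16$.

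\paragraph{(T3) The trap.}
The last layer has a null state and a \emph{trap}. The trap has two actions of propensity $1/2$, and a uniformly random key decides which has gap $0$ and which has gap $1/2$. A \emph{doomed} state has one action and leads, through doomed states, to the trap. The trap and the doomed state of each layer have sampling mass $H\zeta$. They are covered if every state has at most two actions and only a suboptimal action can lead to doom.

The lower bounds in Theorems~\ref{thm:roll-low} and \ref{thm:off-low} are below $Z^2$, so we assume $n\le Z^2$ there. Replacing the labels at the trap by fair coins then changes the law of the data by at most $nH\zeta\le\eps/2$ in total variation. After this replacement $\hat\pi$ is independent of the key, and a visit to the trap costs $1/4$ on average. To prove $\E\,\Sub(\hat\pi)>\eps$, it therefore suffices to show that $\hat\pi$ is then doomed with probability at least $8\eps$.

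\paragraph{(T4) Hiding a variable.}
To hide a finite component $z$ of the state, replace it by $(z,i)$, where $i$ is drawn afresh and uniformly from $[W]$. Name these pairs by a uniformly random bijection, drawn with the instance and independently for each layer. Density ratios do not change. If $\Qs$ does not depend on $z$, it does not depend on the bijection, so $\F$ does not grow. Unless a pair is drawn twice, the observed names are a uniform sample without replacement, whatever the values of $z$. The number of draws is bounded, so as $W\to\infty$ we may treat the names as independent noise, at a cost of $o(1)$ in total variation.

\section{Remaining Proofs}\label{app:proofs}

In the proofs of Theorems~\ref{thm:known-up}, \ref{thm:roll-up} and \ref{thm:off-up}, we condition on the event of Lemma~\ref{lem:mle}. Coverage then gives, for every $g\in\V$,
\begin{equation}\label{eq:cover}
\E^{\pi^\circ}\sum_h(\bar g-\bar Q^\star)^2(s_h,a_h)\le C\beta^2,\qquad
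\E^{\pi^\circ}\sum_h\Var_{s_h}(g-\Qs)\le C\beta^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mle}}\label{pf:mle}

Let $t=d+\log(2/\delta)$, and let $\Lambda_f$ be the likelihood ratio of $f$ to $\Qs$. Since $\E\Lambda_f=1$, we have $\PP(\Lambda_f>e^t)\le e^{-t}$. By a union bound, $\Qs\in\V$ with probability at least $1-\delta/2$.

The sigmoid has slope at least $1/6$ on $[-1,1]$. So Bernoulli laws with logits $x,x'\in[-1,1]$ have Hellinger affinity at most $1-(x-x')^2/72$. At a state $s$, the squared difference between the logits of $f$ and $\Qs$ has mean $2\Var_s(f-\Qs)$. Hence $\E\sqrt{\Lambda_f}\le\exp(-n\|f-\Qs\|_\mu^2/36)$. Every $f\in\V$ has $\Lambda_f\ge e^{-t}$. If $\|f-\Qs\|_\mu>\beta$, this event has probability at most $e^{t/2-3t/2}=e^{-t}$. A second union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:known-up}}\label{pf:known-up}

Put $w=C\beta^2$. By \eqref{eq:cover}, $U(\hat f)\le U(\Qs)\le2w$, and we may take $g=\Qs$ in the definition of $U(\hat f)$. Let $T$ be the stopping time of the pair $\hat\pi,\pi^\circ$.

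\paragraph{Probability of a departure.}
Lemma~\ref{lem:transfer}(b), Lemma~\ref{lem:local}(b) and \eqref{eq:com} give
\[
p:=\PP^{\hat\pi}(T<\infty)\le8\Big(\E^{\hat\pi}\sum_hb_{\hat f,\Qs}(s_h)+4\,\E^{\pi^\circ}\sum_hb_{\Qs,\hat f}(s_h)\Big)\le\frac{8(8w+16w)}{\tau^2}=\frac{192w}{\tau^2}.
\]
Lemma~\ref{lem:transfer}(a) now gives the fourth term.

\paragraph{Cost of a departure.}
Let $\kappa<\infty$, and let $\rho(s)$ be the maximum minus the minimum of $(\hat f-\Qs)(s,\cdot)$. Every propensity is at least $1/\kappa$, so $\rho(s)^2\le2\kappa\Var_s(\hat f-\Qs)$. Therefore $\E^{\hat\pi}\sum_h\rho(s_h)^2\le4\kappa w$. Moreover,
\begin{equation}\label{eq:gaprange}
\gap(s,a)\le\max_{a'}\hat f(s,a')-\hat f(s,a)+\rho(s).
\end{equation}
By \eqref{eq:com}, $\E^{\hat\pi}[G;T=\infty]\le4\eps_0$. By \eqref{eq:gaprange}, \eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[
\E^{\hat\pi}[G;T<\infty]\le\eps_0+\sqrt{p\cdot4\kappa Hw}.
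\]
The bounds $p\le1$ and $p\le192w/\tau^2$ give the first and third terms.

For the second term, consider case (G) first. By \eqref{eq:gaprange}, an action of $\hat\pi$ has gap either zero or in $[\tau,\rho(s)]$, so its gap is at most $\rho(s)^2/\tau$. In case (B), insert $\rho\le\tau+\rho^2/\tau$ into \eqref{eq:gaprange} and use $H\tau\le\eps_0$. In both cases, $\Sub(\hat\pi)\le2\eps_0+4\kappa w/\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:known-low}}\label{pf:known-low}

\paragraph{Parameters.}
Let $M$ be the minimum in the statement, and let $K=\min\{\kappa,\Delta^{-2}\}\ge3$. Replacing $\kappa$ by $K$ does not change $M$. Set
\[
u=\min\{16K/M,\,1/2\},\qquad k=\min\{H-1,\lfloor1/(2u)\rfloor\},\qquad y=ku\le1/2.
\]
Since $M\le K/\Delta$, we have $u\ge\Delta$. We claim that
\begin{equation}\label{eq:y}
y\ge8\eps\qquad\text{and}\qquad y\ge M\Delta^2/4.
\end{equation}
If $y\ge1/4$, this follows from $M\le\Delta^{-2}$. Otherwise $k=H-1$ and $u=16K/M$, so $y\ge8HK/M$. The claim then follows from $M\le KH/\eps$ and $M^2\le KH/\Delta^2$. Put $p=8\eps/y\le1$ and $m=\lfloor d/2\rfloor$.

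\paragraph{Construction.}
Each prompt $x\in[m]$ is the initial state with probability $p/m$. With the remaining probability, the episode consists of null states. At $x$, the two actions $\pm$ have propensity $1/2$ and lead to two corridors, also called $\pm$. Each corridor is a fixed sequence of $k$ states, followed by null states. A corridor state has actions $0,+,-$ with propensities $1-2/K,\,1/K,\,1/K$.

For $\theta_x=(\sigma,\sigma')\in\{\pm\}^2$, we prescribe the gaps by (T1):
\begin{itemize}
\item At $x$, action $\sigma$ has gap $0$ and action $-\sigma$ has gap $\Delta$.
\item In corridor $\sigma$, action $0$ has gap $0$ and the other actions have gap $u$.
\item In corridor $-\sigma$, action $\sigma'$ has gap $0$ and the other actions have gap $u$.
\end{itemize}
This is valid because $\Delta+y\le1$. The transitions do not depend on $\theta$, and $|\F|=4^m\le e^d$.

Give each prompt and each corridor state the sampling mass $3p/(Cm)$. The null state of each layer receives the rest, which is at least $1/2$. Under $\pi^\circ$, a pair at a non-null state has probability at most $p/m$, so every action of propensity at least $1/3$ is covered. A corridor action $\pm$ is either suboptimal or follows a suboptimal action at $x$. Its probability is thus at most $\zeta p/m\le p/(Km)$, and it is covered as well.

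\paragraph{Loss and information.}
Let $Y\in[0,y]$ be the expected sum of the corridor gaps, given that the initial state is $x$. A fixed corridor equals $-\sigma$ with probability $1/2$, and a fixed action differs from $\sigma'$ with probability at least $1/2$. So $Y$ has average at least $y/4$ for every policy.

When $\theta_x$ changes, the variance of the change in $\Qs$ is at most $\Delta^2$ at $x$, and at most $(2/K)(2u)^2$ at each of the $2k$ corridor states. By \eqref{eq:y} and $u\le16K/M$, the squared norm of the change is at most
\[
\frac{3p}{Cm}\Big(\Delta^2+\frac{16ku^2}K\Big)=\frac{24\eps}{Cm}\Big(\frac{\Delta^2}y+\frac{16u}K\Big)\le\frac{24\cdot260\,\eps}{CmM}.
\]
Thus \eqref{eq:close} holds for $n\le cCdM/\eps$, and (T2) gives $\E\,\Sub(\hat\pi)\ge p\cdot3y/16>\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:roll-up}}\label{pf:roll-up}

Each estimated quantity is the mean of a known $[0,2H]$-valued function of a trajectory. By Hoeffding's inequality and a union bound, $O(H^2(d+\log(2/\delta))/\eta^2)$ rollouts per round make all estimates accurate to within $\eta$, with probability at least $1-\delta$.

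By \eqref{eq:com} and \eqref{eq:cover}, $B_g(\Qs,f')\le16C\beta^2/\tau^2\le4\eta$ for all $g,f'\in\V$. So an accurate round never deletes $\Qs$, and each survivor $f$ satisfies $\max_{f'\in\V}B_g(f,f')\le6\eta$.

\paragraph{Termination.}
Lemma~\ref{lem:local}(b), the symmetry of $T_{f,g}$, and \eqref{eq:com} give
\[
D_g(f)\le B_g(f,g)+4B_f(g,f).
\]
If an accurate round with pivot $g$ does not return, each survivor $f$ has $D_g(f)>30\eta$. It follows that
\begin{equation}\label{eq:beats}
B_g(f,g)\le6\eta<B_f(g,f).
\end{equation}
Relation \eqref{eq:beats} cannot hold for both $(f,g)$ and $(g,f)$. So for a uniform $g\in\mathcal G$, the expected number of $f\in\mathcal G$ that satisfy it is at most $|\mathcal G|/2$.

Let $W_j$ be the size of $\mathcal G$ after $j$ rounds if all these rounds were accurate and none returned, and let $W_j=0$ otherwise. Then $\E W_j\le2^{-j}|\F|$. In the first case $W_j\ge1$, because $\Qs$ survives. Hence the probability that all rounds are accurate and none returns is at most $\delta$.

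\paragraph{Correctness.}
Suppose that an accurate round returns $\pi_g$ because of a survivor $f$, so that $D_g(f)\le32\eta$. Let $T=T_{\Qs,g}$ and $T'=T_{f,g}$. Lemma~\ref{lem:transfer}(b) gives $\PP^{\pi_g}(T'<\infty)\le256\eta$. By the triangle inequality and Lemma~\ref{lem:local}(b),
\[
\Hel_s(\pi_g,\pi^\circ)\le2\,\Hel_s(\pi_g,\pi_f)+2b_{f,\Qs}(s)+2b_{\Qs,f}(s).
\]
A second application of Lemma~\ref{lem:transfer}(b) yields
\[
\PP^{\pi_g}(T\le\min\{T',H\})\le16\big(D_g(f)+B_g(f,\Qs)+B_g(\Qs,f)\big)\le16(32+6+4)\eta=672\eta.
\]
Thus $\PP^{\pi_g}(T<\infty)\le928\eta$, and Lemma~\ref{lem:transfer}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:roll-low}}\label{pf:roll-low}

\paragraph{Construction.}
Let $m=\lfloor(d-1)/t\rfloor$ and $p=12\eps$. Each prompt $x\in[m]$ has initial probability $p/m$ and carries a string $\theta_x\in\{0,1\}^t$. All other episodes consist of null states.

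In layers $h\le t$ the state is $(x,z)$, where the bit $z$ starts at $0$ and is hidden by (T4). The actions $0$ and $1$ have propensity $1/2$. Action $\theta_{x,h}$ has gap $0$ and keeps $z$. The other action has gap $\Delta$ and sets $z=1$. After step $t$, the episode is doomed if $z=1$ and moves to null states otherwise. We use (T1) and (T3), which is valid because $t\Delta+1/2\le1$. The function $\Qs$ does not depend on $z$, and $|\F|=2^{tm+1}\le e^d$.

Give each $(x,z)$ the sampling mass $2p/(Cm)$, and give the remaining mass to the null state. Every action at $(x,z)$ has probability at most $p/m$ under $\pi^\circ$, so $\pi^\circ$ is covered.

\paragraph{Loss and information.}
Fix $x$ and replace the labels at prompt $x$ by fair coins. This changes the labeling function by a squared norm of $t\cdot\frac{4p}{Cm}\cdot\frac{\Delta^2}4$. So \eqref{eq:close} holds if $n\le Cm/(32tp\Delta^2)$.

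In the modified experiment, consider the $R$ rollouts followed by one episode of $\hat\pi$ started at $x$. Until some episode at $x$ plays exactly $\theta_x$, the observations coincide with those of an environment in which every episode at $x$ is doomed. That environment does not depend on $\theta_x$. Hence the probability that $\theta_x$ is ever played is at most $(R+1)2^{-t}+o(1)\le1/8+o(1)$.

After restoring the labels at $x$, the last episode is doomed with probability at least $1-1/8-1/16-o(1)\ge3/4$. Averaging over the initial state gives probability at least $9\eps$, and (T3) applies. \qed

\subsection{Proof of Theorem~\ref{thm:off-up}}\label{pf:off-up}

If $\tau\sqrt H<\beta$, both terms of the minimum exceed $1$ and there is nothing to prove. So assume $K=\min\{\kappa,\tau\sqrt H/\beta\}$. Write $\hat f=\hat f_{\mathsf{MLE}}$, and let $e$ be the centered version of $\hat f-\Qs$. Call a state \emph{good} if $\pi^\circ(\cdot|s)\le K\mu(\cdot|s)$, and \emph{bad} otherwise.

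\paragraph{Bad states.}
If $K=\kappa$, there are none. In general, applying coverage to an action with $\pi^\circ(a|s)>K\mu(a|s)$ gives $\PP^{\pi^\circ}(s_h=s)\le C\mu_h(s)/K$. So $\pi^\circ$ visits at most $CH/K$ bad states in expectation.

\paragraph{Good states.}
We show that $\Hel_s(\hat\pi,\pi^\circ)\le4K\Var_s(e)/\tau^2$. In case (G), suppose that the two policies choose different actions. Both actions have propensity at least $1/K$, and their values of $e$ differ by at least $\tau$. Hence $\Var_s(e)\ge\tau^2/(2K)$, as required.

In case (B), put $p=\hat\pi(\cdot|s)$ and $q=\pi^\circ(\cdot|s)$. The vector $q$ is feasible and positive, so $p$ is positive too. The optimality conditions are
\[
\langle\hat f(s,\cdot)-\tau\log p,\,q-p\rangle\le0,\qquad\langle\Qs(s,\cdot)-\tau\log q,\,q-p\rangle=0.
\]
Let $J=\sum_a(p_a-q_a)\log(p_a/q_a)$. Subtracting the two conditions gives $\tau J\le\langle e(s,\cdot),p-q\rangle$. Also,
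\[
J\ge\sum_a\frac{(p_a-q_a)^2}{\max\{p_a,q_a\}}\ge\frac1K\sum_a\frac{(p_a-q_a)^2}{\mu(a|s)}.
\]
By the Cauchy--Schwarz inequality, $\tau J\le\sqrt{KJ\,\Var_s(e)}$. Therefore $\Hel_s\le J\le K\Var_s(e)/\tau^2$.

\paragraph{Combining the bounds.}
Lemma~\ref{lem:transfer}(c) and \eqref{eq:cover} give
\[
\Sub(\hat\pi)\le8\eps_0+\frac{256KC\beta^2}{\tau^2}+\frac{128CH}K\,\mathbf 1\{K<\kappa\}.
\]
Substituting the value of $K$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:off-low}}\label{pf:off-low}

\paragraph{Construction.}
Set $H_0=H-1$, $q=128\eps\le1/4$, and
\[
K=\Big\lfloor\min\Big\{\kappa,\frac{CH_0}{8q}\Big\}\Big\rfloor\ge2,\qquad
m=\Big\lfloor\frac{d-1}{\log(CH/\eps)}\Big\rfloor,\qquad\omega=\frac q{H_0m}.
\]
Each of the first $H_0$ layers has a null state and \emph{decision states} $(x,j)\in[m]\times[K]$. A decision state has a rare action of propensity $1/K$ and a common action of propensity $1-1/K$. Let $\theta\in[K]^m$. The common action is optimal at $(x,\theta_x)$, and the rare action is optimal at all other decision states.

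Define two distributions, each of which puts its remaining mass on the null state:
\[
\lambda_\theta(x,j)=\begin{cases}\omega,&j=\theta_x,\\ \omega/K,&j\ne\theta_x,\end{cases}
\qquad\qquad\nu(x,j)=\frac{2\omega}C.
\]
Under $\nu$, the null state has mass at least $3/4$. A suboptimal action leads to doom. Until that happens, the state of each of these layers is drawn afresh from $\lambda_\theta$, and an episode that is never doomed ends at the last null state.

Rewards occur only in the last layer. The null state pays $1$, and the two actions of the trap pay $1-\Delta$ and $1/2-\Delta$. So a suboptimal action at a decision state has gap $\Delta$, and $|\F|=2K^m\le e^d$.

Let $\mu_h$ be $\nu$, with mass $H\zeta$ moved from the null state to the doomed state. The coverage condition allows probability $2\omega/K$ for a rare action and at least $\omega$ for a common action. Under $\pi^\circ$, these probabilities are at most $\omega\max\{1/K,\zeta\}=\omega/K$ and $\omega$. Hence $\pi^\circ$ is covered.

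\paragraph{Loss and information.}
Let $p_{h,x,j}$ be the probability that a policy takes the rare action at $(x,j)$ in layer $h$, after seeing only null states. The first $h-1$ states are null with probability at least $1-2q\ge1/2$. So the policy is doomed with probability at least
\begin{equation}\label{eq:doom}
\frac\omega2\sum_{h\le H_0}\sum_{x\le m}\Big[p_{h,x,\theta_x}+\frac1K\sum_{j\ne\theta_x}(1-p_{h,x,j})\Big].
\end{equation}
The bracket lies in $[0,2]$. Its average over $\theta_x$ is $\bar p+(1-1/K)(1-\bar p)\ge1/2$, where $\bar p$ is the average of $p_{h,x,j}$ over $j$.

Changing $\theta_x$ affects two states in each layer, with variance at most $4\Delta^2/K$ at each. The squared norm of the change is at most
\[
2H_0\cdot\frac{2\omega}C\cdot\frac{4\Delta^2}K=\frac{16q\Delta^2}{CmK}.
\]
For $n\le cCmK/(\eps\Delta^2)$, (T2) shows that \eqref{eq:doom} has mean at least $3q/16=24\eps$. The first claim follows from (T3).

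\paragraph{Construction with trajectories.}
Let $t=\lfloor\iota\rfloor$ and $H_0=\lfloor H/(t+1)\rfloor-2\ge cH/\iota$. Define $K,\omega,\lambda_\theta,\nu$ as above, with this $H_0$ and with $C'=C/9$ in place of $C$. An episode has $H_0$ blocks, each made of a \emph{screen} of $t$ steps and one decision step. These are followed by one more screen and by a final stage of $t+1$ steps. We pad the start with null states.

Before the final stage, the state is $(v,z)$. Here $v$ is a null or decision state, and $z$ is a bit that starts at $0$.
\begin{itemize}
\item At the start of each screen, $v$ is drawn from $\lambda_\theta$. During a screen, both $v$ and $z$ are hidden by (T4), and there are two actions of propensity $1/2$. \emph{Stay} has gap $0$ and keeps $(v,z)$. \emph{Reset} has gap $\Delta$, and redraws $v$ from $\nu$ and $z$ uniformly.
\item At a decision step, $v$ is displayed and $z$ remains hidden. The actions and gaps are those of $v$, and a suboptimal action sets $z=1$.
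\item In the final stage, $z$ is displayed. If $z=0$, the agent receives $1/2$. If $z=1$, it must choose \emph{continue} over \emph{quit} $t$ times to reach the trap, where the action selected by the key pays $1/2$. All other outcomes pay $0$, and all these choices have propensity $1/2$.
\end{itemize}
The final stage has optimal value $1/2$ for both values of $z$. So (T1) applies to the earlier steps, and $\Qs\le H\Delta+1/2\le1$.

\paragraph{Coverage with trajectories.}
Under the sampling policy, $z=0$ at the start of each screen with probability at least $1/8$. At each later step of the screen, and at the step that follows it, $(v,z)$ has probability at least $\nu(v)/4$. Under $\pi^\circ$, as long as all actions are optimal, $z=0$ and $v$ has law $\lambda_\theta$. By the calculation above, such histories contribute a density ratio of at most $8C'$.

All other histories have total probability at most $H\zeta\le Z^{-19}$. Before the naming in (T4), every reachable state-action pair has sampling probability at least $\min\{Z^{-2},2^{-t}/8\}\ge Z^{-19}$. The concentrability coefficient is therefore at most $8C'+1\le C$.

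\paragraph{Loss with trajectories.}
Except with probability $H2^{-t}$, a logged trajectory resets in every screen and does not reach the trap. Since $nH\cdot H2^{-t}\le\eps/2$, we may pass to data in which every screen redraws $(v,z)$ and the labels at the trap are fair coins. In these data, the trajectories have a law that does not depend on $\theta$, and the displayed states have law $\nu$. The information bound above then applies without change.

Couple $\hat\pi$ with the policy that follows it but always stays during screens. The two agree until the first reset. By \eqref{eq:doom}, $\hat\pi$ therefore resets or makes a suboptimal decision with probability at least $24\eps-o(1)$. The redrawn bits are never displayed before the final stage, so on this event the final value of $z$ is $1$ with conditional probability at least $1/2$. When $z=1$, the average loss is at least $1/4$. Hence $\E\,\Sub(\hat\pi)\ge3\eps-\eps/2-o(1)>\eps$. \qed

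\subsection{Proof of Theorem~\ref{thm:rule}}\label{pf:rule}

\paragraph{Construction.}
In this proof, set
\[
J=\lfloor(H-1)/t\rfloor,\qquad K=\lfloor1/(16\eps)\rfloor\ge t,\qquad m=\lfloor(d-1)/t\rfloor,\qquad\Delta=\frac1{2JK}.
\]
The initial prompt $(x,j)$ is uniform on $[m]\times[K]$. An episode has $J$ blocks of $t$ binary actions, followed by null states. At each step of a block, one action has gap $0$ and the other has gap $\Delta$. We use (T1) and the trap of (T3), which is valid because $Jt\Delta\le1/2$. The vectors $\Qs(s_h,\cdot)$ within the blocks are then determined by the string of optimal actions.

Define $\sigma_1,\dots,\sigma_J\in\{0,1\}^t$ recursively. Run the decoding rule on the vectors whose optimal string is $\sigma_1\cdots\sigma_{i-1}1^t$, and let $\sigma_i$ be a string that it plays in block $i$ with probability at most $2^{-t}$.

Let $\theta_x\in[K]\times[J]$. In block $i$ of prompt $(x,j)$, the optimal string is $\sigma_i$ unless $(j,i)=\theta_x$. In that exceptional block the optimal string is $1^t$, and playing exactly $\sigma_i$ leads to doom. In every block, the state records the prompt and whether the actions of the current block $i$ have agreed with $\sigma_i$ so far. We have $|\F|\le2(KJ)^m\le e^d$.

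By the choice of $\sigma_i$, the rule is doomed with probability at most $2^{-t}$. Give the trap and each doomed state the sampling mass $2^{-t}$, and spread the remaining mass uniformly over the other states of the layer. Within the blocks, each of these states has mass at least $1/(4mK)$. So the policy of the rule is covered with $C=8$.

\paragraph{Loss and information.}
Replace the labels at the trap by fair coins, at a cost of $n2^{-t}\le\eps$. Fix $x$. Let $p_{j,i}$ be the probability that a policy plays $\sigma_i$ in block $i$ of prompt $(x,j)$, in the MDP without exceptional blocks. Until it is doomed, the policy sees the same states in every instance. After averaging over the key, the prompts $(x,\cdot)$ therefore contribute at least $Y/(mK)$ to its sub-optimality, where, for $\theta_x=(j,i)$,
\[
Y=\frac{p_{j,i}}4+\Delta\sum_{j'\ne j}\sum_{i'\le J}(1-p_{j',i'})\in[0,3/4].
\]
If $\bar p$ is the average of all the $p_{j,i}$, then $Y$ has average $\bar p/4+\frac{K-1}{2K}(1-\bar p)\ge1/4$.

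Changing $\theta_x$ changes $\Qs$ by a squared norm of at most $2t\Delta^2/(mK)$. So \eqref{eq:close} holds for $n\le mK^3J^2/(16t)$, and this threshold is at least $c\,dH^2/(\eps^3t^4)$. By (T2), $\E\,\Sub(\hat\pi)\ge13/(64K)-\eps>\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:linear} and Remark~\ref{rem:linear}}\label{pf:linear}

The function $\langle\theta^\star,\psi\rangle$ differs from $\Qs$ by a function of the state, so its Boltzmann policy is $\pi^\circ$. It exceeds the lower confidence bound by an amount in $[0,2\gamma\|\psi\|_{\Sigma^{-1}}]$. Lemma~\ref{lem:local}(a) gives
\[
\Hel_s(\pi^\circ,\hat\pi_{\mathsf{LCB}})\le\frac{2\gamma^2}{\tau^2}\E_{a\sim\pi^\circ}\|\psi(s,a)\|^2_{\Sigma^{-1}},
\]
and Lemma~\ref{lem:transfer}(c) proves the theorem.

For the remark, let $x_1,\dots,x_{nH}$ be the observed feature differences, and let $\tilde x_h$ be a fresh one from layer $h$. Put $M=nH\Sigma$ and $M_{-i}=M-x_ix_i^\top$. By the choice of $\lambda$, we have $M_{-i}\preceq M\preceq2M_{-i}$. For a sample $i$ from layer $h$,
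\[
\E\,\tilde x_h^\top M^{-1}\tilde x_h\le\E\,\tilde x_h^\top M_{-i}^{-1}\tilde x_h=\E\,x_i^\top M_{-i}^{-1}x_i\le2\,\E\,x_i^\top M^{-1}x_i.
\]
Summing over $i$ and using $\sum_ix_i^\top M^{-1}x_i\le d$ gives $\sum_h\E\|\tilde x_h\|^2_{\Sigma^{-1}}\le2dH$. Under the sampling law of layer $h$, the second moment matrix of $\psi$ is half that of $\tilde x_h$. Coverage now gives the bound $CdH$. \qed

\subsection{Proof of Theorem~\ref{thm:irl}}\label{pf:irl}

Let $p$ and $q$ be the softmax distributions of $f(s,\cdot)$ and $g(s,\cdot)$. The softmax of any $[0,1]$-valued function is within a factor $\exp(1)$ of uniform, and $\log(p/q)$ equals $f-g$ up to a constant. Hence
\[
\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\ge\frac14\sum_a\min\{p_a,q_a\}\log^2\frac{p_a}{q_a}\ge\frac{\Var_s(f-g)}{12}.
\]
The Hellinger affinity is thus at most $1-\Var_s(f-g)/36$, so Lemma~\ref{lem:mle} holds with the same $\beta$. The upper bounds use the data only through that lemma.

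By Taylor's theorem for the log-partition function, $\KL(p\|q)$ is half the variance of $f-g$ under the softmax of some point between $f$ and $g$. It is therefore at most $\frac32\Var_s(f-g)$, and (T2) holds with a smaller constant in \eqref{eq:close}. Finally, the constructions have uniform propensities if we take $K=3$ in Appendix~\ref{pf:known-low} and $K=2$ in Appendix~\ref{pf:off-low}. The other two constructions already do. \qed

\end{document}
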